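\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\hL}{\widehat L}
\newcommand{\ones}{\mathbf{1}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\eps}{\varepsilon}

\title{On the Shortest Robust Synchronization Transient on a Prescribed Graph}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For a network of $N$ identical differential equations on a prescribed graph of radius $r$, we ask how short the synchronization transient can be made by choosing the Laplacian. We consider the linearized network, and require it to tolerate a small error in the Jacobian, common to all agents. We assume that the synchronous trajectory is generic for an ergodic measure, and that the set where the master stability function (MSF) is negative is nonempty, bounded, and does not contain $0$. If $\log N=o(r)$, no weights, of any size or sign, give a transient shorter than $(\tau_*-o(1))r$, where $\tau_*$ is obtained from the MSF through an obstacle problem. As the error tends to zero, this constant is attained by real, possibly negative, weights for every fixed bandwidth $b\ge2$ if the MSF is negative at a real point, and on every graph if the MSF grows away from the real axis. We also find the exact constant for leader--follower Laplacians with equal nonzero eigenvalues. For a continuous MSF that is positive at $0$, it exceeds $\tau_*$ unless infinitely many moment conditions hold. An explicit example shows that minimizing the spread of the eigenvalues can lengthen the transient even among nonnegative tridiagonal Laplacians.
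\end{abstract}

\section{Introduction}\label{intro}
We study $N$ identical agents $x_i\in\R^n$ with linear diffusive coupling,
\begin{equation}\label{network}
\dot x_i=f(x_i)+\sum_{j=1}^N a_{ij}E(x_j-x_i),\qquad i=1,\dots,N,
\end{equation}
where $f$ is $C^1$ and $E\in\R^{n\times n}$. A connected graph $G$ is prescribed, and $a_{ij}=0$ unless $i$ and $j$ are adjacent in $G$. The two weights $a_{ij}$, $a_{ji}$ of an edge can be chosen independently. A \emph{Laplacian on $G$} is the matrix $L$ with off-diagonal entries $-a_{ij}$ and zero row sums. As in \cite{NM2010}, weights may be negative unless we say otherwise.

We write $r$ for the radius of $G$, the least number such that some node is within distance $r$ of all the others. The \emph{band graph} of bandwidth $b$ joins $i$ and $j$ when $0<|i-j|\le b$. Its radius is $\lceil (N-1)/(2b)\rceil$, and $b=1$ gives the tridiagonal Laplacians.

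Dieci, Elia and Pugliese \cite{DEP} ask for a Laplacian with a negative master stability function, the least spread of the nonzero eigenvalues, and the shortest transient. They set the spread to zero and then minimize the largest Jordan block, whose size enters an upper bound for the transient. Two questions remain. How short can the transient actually be? And do equal eigenvalues give the shortest one?

\subsection{The MSF}
Let $\bar x(t)$ be a bounded solution of $\dot x=f(x)$, and put $A(t)=Df(\bar x(t))$. For $\eta\in\C$, let $\Phi(t,s;\eta)$ be the transition matrix of $\dot v=(A(t)-\eta E)v$. It is an entire function of $\eta$. We make two assumptions throughout.

\smallskip\noindent\textbf{(H1)} For all $m>0$ and $\eta\in\C$, the following limit exists:
\[
\Lambda_m(\eta)=\lim_{T\to\infty}\frac1{mT}\int_0^T\log\|\Phi(s+m,s;\eta)\|\,ds .
\]
By subadditivity, $\Lambda=\lim_{m\to\infty}\Lambda_m=\inf_m\Lambda_m$ exists. Assumption (H1) holds if $\bar x$ is generic for an ergodic invariant measure with compact support. This covers equilibria, periodic orbits and typical chaotic orbits. In that case $\Lambda(\eta)$ is the largest Lyapunov exponent, that is, the master stability function (MSF) of Pecora and Carroll \cite{PC}.

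\smallskip\noindent\textbf{(H2)} The synchronization region $\cR=\{\eta\in\C:\Lambda(\eta)<0\}$ is nonempty and bounded, and $0\notin\cR$.

\smallskip
The integrands in (H1) are subharmonic in $\eta$, and locally Lipschitz uniformly in $s$. So the limit is locally uniform, and $\Lambda_m$ is continuous and subharmonic. Since $\Lambda_{2^k}$ decreases to $\Lambda$, the MSF is subharmonic (compare \cite{CS}) and $\cR$ is open. Moreover $\Lambda$ is locally bounded and $\Lambda(\bar\eta)=\Lambda(\eta)$. We do not assume that it is continuous. Note that (H2) forces $n\ge2$, since $\Lambda$ is affine for $n=1$.

\subsection{The transient}
We linearize \eqref{network} along the synchronous solution, and allow for an error $\Delta(t)\in\R^{n\times n}$ in the Jacobian:
\begin{equation}\label{linear}
\dot y=\bigl(I_N\otimes(A(t)+\Delta(t))-L\otimes E\bigr)y .
\end{equation}
The distance from synchrony is measured by $d(y)=\max_{i,j}|y_i-y_j|$. Fix a tolerance $\theta>0$; its value does not affect the results.

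\begin{definition}
The \emph{transient length} $T_\eps(L)\in[0,\infty]$ is the infimum of the $T\ge 0$ such that $d(y(t))\le\theta\,d(y(0))$ for all $t\ge T$, all complex solutions of \eqref{linear}, and all piecewise continuous $\Delta$ with $\sup_t\|\Delta(t)\|\le\eps$.
\end{definition}

Let $\cL$ be the class of subharmonic functions $v$ on $\C$ with $v(\eta)\le\log(1+|\eta|)+O(1)$. For $\tau>0$, define
\begin{equation}\label{obstacle}
V_\tau(\eta)=\sup\{v(\eta):\ v\in\cL,\ v\le\tau\Lambda\text{ on }\cR\},
\qquad
\tau_*=\inf\{\tau>0:\ V_\tau(0)<0\}.
\end{equation}
Thus $V_\tau$ solves an obstacle problem, with the MSF as the obstacle. We will see that $0<\tau_*<\infty$, and that $V_\tau$ is, up to a constant, the logarithmic potential of a probability measure $\mu_\tau$. We put $\mu_*=\mu_{\tau_*}$.

In Section \ref{lower} we prove that, for every $\eps>0$ and on graphs with $\log N=o(r)$, all Laplacians have $T_\eps(L)\ge(\tau_*-o(1))r$. In Section \ref{upper} we show that the constant is sharp as $\eps\downarrow0$, by placing the eigenvalues according to $\mu_*$. This needs one of the three conditions of Theorem \ref{thm:upper}, the first of which covers every fixed bandwidth $b\ge2$ when $\cR$ meets the real axis. In Section \ref{equal} we compute the exact constant for the optimal matrices of \cite{DEP} and compare it with $\tau_*$. Section \ref{example} works out an example.

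The link between non-normal Laplacians and long transients goes back to Nishikawa and Motter \cite{NM2006}. It has been studied through Jordan blocks \cite{FS}, through pseudospectra \cite{MCGA,FB}, and, for particular arrays of second order agents, through travelling waves \cite{CV}. We know of no earlier result giving the optimal transient length over all weights for general agents.

\section{Laplacians with arbitrary weights}\label{lower}
The function $d$ is a norm on $\C^N/\C\ones$. Let $\hL$ be the operator induced by $L$ on this space; norms of functions of $\hL$ are the corresponding operator norms. Let $\Phi_\Delta$ be the transition matrix with $A+\Delta$ in place of $A$. Modulo synchronous states, the solution operator of \eqref{linear} is $\Phi_\Delta(t,0;\hL)$, obtained by evaluating each entry of $\Phi_\Delta(t,0;\cdot)$ at $\hL$.

We begin with two elementary lemmas.

\begin{lemma}\label{lem:V}
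The function $V_\tau$ belongs to $\cL$, is bounded below, and satisfies $V_\tau\le\tau\Lambda$ on $\cR$. It has the form $\int\log|\eta-w|\,d\mu_\tau(w)+\mathrm{const}$ for a probability measure $\mu_\tau$ on $\overline\cR$. It is nonincreasing and Lipschitz in $\tau$, uniformly in $\eta$. Finally, $0<\tau_*<\infty$ and $V_{\tau_*}(0)=0$.
\end{lemma}
\begin{proof}
Take a closed disc $|\eta-c|\le\rho_0$ in $\cR$ on which $\Lambda\le-c_0<0$. Every competitor in \eqref{obstacle} is at most $-c_0\tau+\log^+(|\eta-c|/\rho_0)$. So $\tau_*<\infty$, and the upper semicontinuous regularization of $V_\tau$ lies in $\cL$. This regularization is again a competitor, because $\cR$ is open and $\Lambda$ is upper semicontinuous. Hence it equals $V_\tau$.

Let $\cR\subset\{|\eta|<\rho\}$. Then $\tau\inf_\cR\Lambda+\log^+(|\eta|/\rho)$ is a competitor, and Poisson modification shows that $V_\tau$ is harmonic off $\overline\cR$. This gives the representation. The dependence on $\tau$ follows because $\Lambda$ is negative and bounded on $\cR$.

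Now let $\tau$ be so small that $\tau|\Lambda|<1/2$ for $|\eta|\le e\rho$. Consider the function equal to $\tau\Lambda$ for $|\eta|\le\rho$, to $\log(|\eta|/\rho)-1/2$ for $|\eta|\ge e\rho$, and to the larger of the two in between. It is a competitor, and its value at $0$ is $\tau\Lambda(0)\ge0$. So $\tau_*>0$, and $V_{\tau_*}(0)=0$ by continuity in $\tau$.
\end{proof}

\begin{lemma}\label{lem:avg}
Let $U\subset\C$ be bounded and let $\delta>0$.
\begin{enumerate}
\item[(i)] Given $\ell>0$, put $\Phi_j(\eta)=\Phi((j+1)\ell,j\ell;\eta)$. There are $m$ and $C$ such that, for $0\le J\le J'$ and $\eta\in U$,
\[
\sum_{J\le j<J'}\log\|\Phi_j(\eta)\|\ge (J'-J)\ell\,\Lambda_m(\eta)-\delta J'\ell-C .
\]
\item[(ii)] Given $m$, there are $\eps>0$ and $C$ such that $\|\Phi_\Delta(t,0;\eta)\|\le Ce^{t(\Lambda_m(\eta)+\delta)}$ for $t\ge0$, $\eta\in U$ and $\sup\|\Delta\|\le\eps$.
\end{enumerate}
\end{lemma}
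\begin{proof}
(i) Let $a$ bound $\|A(t)-\eta E\|$ for $\eta\in U$, and let $m=k\ell$. For $j\ell\le s\le(j+1)\ell$,
\[
\log\|\Phi(s+m,s;\eta)\|\le\sum_{i=j}^{j+k-1}\log\|\Phi_i(\eta)\|+2a\ell .
\]
Integrate in $s$, sum over $J\le j<J'$, and divide by $m$. The sum in (i) is then at least
\[
\frac1m\int_{J\ell}^{J'\ell}\log\|\Phi(s+m,s;\eta)\|\,ds-\frac{2a}{k}J'\ell-2am .
\]
Choose $k\ge4a/\delta$ and use the uniform convergence in (H1).

(ii) For small $\eps$, we have $\log\|\Phi_\Delta(s+m,s;\eta)\|\le\log\|\Phi(s+m,s;\eta)\|+\delta m/2$ for all $s$. Cut $[0,t]$ at the points $s+jm$, use submultiplicativity, average over $s\in[0,m]$, and apply (H1).
\end{proof}

The next theorem is the main step. It says that a short transient controls every holomorphic function of the Laplacian, with constants that do not depend on the network.

We use Skoda's division theorem \cite{Skoda} in the following form. Let $\Omega\subset\C$ be open, let $\varphi$ be subharmonic on $\Omega$, and let $g=(g_1,\dots,g_p)$, $p\ge2$, be holomorphic on $\Omega$ without common zeros. If $F$ is holomorphic and the right side below is finite, then $F=\sum g_ih_i$ with $h_i$ holomorphic and
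\begin{equation}\label{skoda}
\int_\Omega\sum_i|h_i|^2|g|^{-4}e^{-\varphi}\le2\int_\Omega|F|^2|g|^{-6}e^{-\varphi}.
\end{equation}

\begin{theorem}\label{thm:calculus}
For every $\eps>0$ there are a constant $C$, an open set $\Omega$ with compact closure in $\cR$, and a continuous subharmonic function $Q\ge\Lambda$ on $\C$, with the following property. Let $L$ be any matrix with zero row sums, of any order $N\ge2$, and let $T>T_\eps(L)$. Then the spectrum of $\hL$ lies in $\Omega$, and every $F$ holomorphic on $\Omega$ satisfies
\begin{equation}\label{calculus}
\|F(\hL)\|\le Ce^{-\eps T/4}\sup_{\Omega}|F|e^{-TQ}.
\end{equation}
\end{theorem}
\begin{proof}
Put $\gamma=\eps/2$ and $\delta=\gamma/8$, and let $U$ be an open disc containing $\overline\cR$. No constant below depends on $N$, $L$, $T$ or $F$.

\emph{Step 1: a finite family of errors.} Cut time into blocks $[j\ell,(j+1)\ell]$, with $\ell\ge1$ to be fixed. On each block we allow $n^2+1$ choices: $\Delta=0$, or $\Delta=\gamma e_\alpha e_\beta^T$ during the first $s_0\le1$ units of time and $\Delta=0$ afterwards. Call such a $\Delta$ \emph{admissible}. Let $M_j^k(\eta)$, $k=0,\dots,n^2$, be the resulting transition matrices of block $j$, with $M_j^0=\Phi_j$. By variation of constants,
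\[
M_j^k-\Phi_j=\gamma s_0\,\Phi_j\,\bigl(e_\alpha e_\beta^T+O(s_0)\bigr),\qquad k\ge1,
\]
uniformly in $j$, $\ell$ and $\eta\in U$. Fix $s_0$ so small that the $n^2$ matrices in parentheses form a basis with uniformly bounded dual basis. Then every $Y\in\C^{n\times n}$ has an expansion
\begin{equation}\label{span}
\Phi_j(\eta)Y=\sum_kc_{jk}(\eta,Y)M_j^k(\eta),\qquad\sum_k|c_{jk}(\eta,Y)|\le C_0\|Y\|,
\end{equation}
with $c_{jk}$ holomorphic in $\eta\in U$, and $C_0\ge 1$ independent of $j$ and $\ell$.

Now fix $\ell$ with $\sqrt2\,nC_0\le e^{\delta\ell}$. Take $m$ from Lemma \ref{lem:avg}(i), and set
\[
Q=\Lambda_m,\qquad\Omega=\{Q<-\gamma/4\},\qquad K_0=\{Q\le-\gamma/2\}.
\]
If $\Delta$ is admissible, then $\|\gamma I+\Delta\|\le\eps$, and adding $\gamma I$ multiplies the transition matrix by $e^{\gamma t}$. Hence
\begin{equation}\label{small}
\|u^*\Phi_\Delta(t,0;\hL)v\|\le\theta e^{-\gamma t}|u||v|,\qquad t\ge T,\quad u,v\in\C^n .
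\end{equation}

\emph{Step 2: division by $z-\hL$.} Let $J=\lceil T/\ell\rceil$, let $\Delta$ be admissible, and let $X(\eta)=e_\alpha^T\Phi_\Delta(J\ell,0;\eta)e_\beta$. We claim that, for every $z\in U$ with $Q(z)\ge-\gamma/2$, there is an operator $H$ with
\begin{equation}\label{divide}
X(\hL)=(z-\hL)H,\qquad\|H\|\le Ce^{-(\gamma-\delta)J\ell}.
\end{equation}
Put $u_J=e_\alpha$. For $j\ge J$, take unit singular vectors with $u_{j+1}^*\Phi_j(z)=\|\Phi_j(z)\|v_j^*$, and set
\[
Y_j=\frac{v_ju_j^*}{\|\Phi_j(z)\|},\qquad W_j(\eta)=\sum_kc_{jk}(z,Y_j)M_j^k(\eta).
\]
The coefficients of $W_j$ do not depend on $\eta$, and $u_{j+1}^*W_j(z)=u_j^*$. Define
\[
X_j(\eta)=u_j^*W_{j-1}(\eta)\cdots W_J(\eta)\,\Phi_\Delta(J\ell,0;\eta)e_\beta ,
\]
so that $X_J=X$. The difference $X_{j+1}-X_j$ is obtained from this formula by replacing $u_j^*$ with $u_{j+1}^*(W_j(\eta)-W_j(z))$. To each $M_j^k$ in $W_j$ apply the identity, valid for any error $\Delta'$,
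\[
\Phi_{\Delta'}(t_2,t_1;\eta)-\Phi_{\Delta'}(t_2,t_1;z)=(z-\eta)\int_{t_1}^{t_2}\Phi_{\Delta'}(t_2,s;z)\,E\,\Phi_{\Delta'}(s,t_1;\eta)\,ds .
\]
This gives $X_{j+1}-X_j=(z-\eta)H_j$.

After expanding the products, $X_j$ and $H_j$ are sums and integrals, with coefficients independent of $\eta$, of functions $u^*\Phi_{\Delta'}(s,0;\eta)e_\beta$ with $\Delta'$ admissible and $s\ge j\ell$. So \eqref{span}, \eqref{small} and Lemma \ref{lem:avg}(i) give
\[
\|X_j(\hL)\|+\|H_j(\hL)\|\le Ce^{-\gamma j\ell}\prod_{i=J}^{j-1}\frac{C_0}{\|\Phi_i(z)\|}
\le Ce^{-(\gamma-\delta)J\ell}e^{-\gamma(j-J)\ell/4}.
\]
Summing the telescoping series proves \eqref{divide}, with $H=-\sum_{j\ge J}H_j(\hL)$.

If such a $z$ were an eigenvalue of $\hL$, then \eqref{divide} would make every entry of the invertible matrix $\Phi_\Delta(J\ell,0;z)$ vanish. So all eigenvalues in $U$ lie in $K_0\subset\cR$. The argument applies to arbitrarily large discs, so all eigenvalues lie in $\cR$, hence in our fixed $U$, and hence in $K_0$.

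\emph{Step 3: division of $F$.} Let $|\Phi_j|$ denote the Frobenius norm. On $U$, the matrices $\Phi_j$, their inverses and their derivatives are bounded uniformly in $j$. So there is $D$ such that $D|\eta|^2-2\log|\Phi_j|^2$ is subharmonic on $U$ for all $j$. Put
\[
\varphi_j=D|\eta|^2+\sum_{j\le i<J}\log|\Phi_i|^2,\qquad 0\le j\le J.
\]
Apply \eqref{skoda} with $g$ the vector of entries of $\Phi_j$ and $\varphi=\varphi_{j+1}-2\log|\Phi_j|^2$. It writes a holomorphic $h$ as $\sum(\Phi_j)_{\alpha\beta}h_{\alpha\beta}$, with
\[
\int_\Omega\sum|h_{\alpha\beta}|^2e^{-\varphi_{j+1}}\le2\int_\Omega|h|^2e^{-\varphi_j}.
\]
Starting from $F$, do this for $j=0,\dots,J-1$. We obtain $F=\sum_\iota h_\iota F_\iota$, where $F_\iota$ runs over the $n^{2J}$ products $\prod_{j<J}(\Phi_j)_{\alpha_j\beta_j}$. With $S=\sup_\Omega|F|e^{-TQ}$, Lemma \ref{lem:avg}(i) gives
\[
\int_\Omega\sum_\iota|h_\iota|^2\le C\,2^Je^{2\delta J\ell}S^2 .
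\]

Fix a cycle $\Gamma$ in $\Omega\setminus K_0$ that winds once around $K_0$ and zero times around each point outside $\Omega$. The mean value and Cauchy--Schwarz inequalities give $\sum_\iota|h_\iota|\le C(\sqrt2\,n)^Je^{\delta J\ell}S$ on $\Gamma$.

Each $F_\iota$ is an entry of $\Phi_{J-1}Y_{J-1}\cdots\Phi_1Y_1\Phi_0$, now with $Y_j=e_{\beta_j}e_{\alpha_{j-1}}^T$. Expanding by \eqref{span}, we get a finite sum $F=\sum_Xg_XX$. Here each $X$ is as in Step 2, each $g_X$ is holomorphic on $\Omega$, and $\sum_X|g_X|\le Ce^{2\delta J\ell}S$ on $\Gamma$. Therefore
\[
F(\hL)=\sum_X\frac1{2\pi i}\oint_\Gamma g_X(z)(z-\hL)^{-1}X(\hL)\,dz .
\]
By \eqref{divide}, its norm is at most $Ce^{-(\gamma-3\delta)J\ell}S\le Ce^{-\eps T/4}S$.
\end{proof}

We now apply \eqref{calculus} to a polynomial whose degree is too low for information to cross the graph. We use Siciak's theorem (\cite{Siciak}, \cite[Appendix B]{ST}). For $K\subset\C$ compact and $Q$ continuous, it states that
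\begin{equation}\label{siciak}
V_{K,Q}(\eta):=\sup\{v(\eta):v\in\cL,\ v\le Q\text{ on }K\}
=\sup\Bigl\{\tfrac1q\log|p(\eta)|:\ q\ge1,\ \deg p\le q,\ |p|\le e^{qQ}\text{ on }K\Bigr\}.
\end{equation}

\begin{theorem}\label{thm:lower}
Assume (H1) and (H2). For every $\eps>0$ and $0<\tau<\tau_*$ there are $r_0$ and $c>0$ such that the following holds. If $G$ has radius $r\ge r_0$ and $\log N\le cr$, then every Laplacian on $G$ satisfies
\[
T_\eps(L)\ge\tau r .
\]
\end{theorem}
\begin{proof}
Let $F$ be a polynomial of degree less than $r$. The rows of $F(L)$ sum to $F(0)$, so $|F(L)_{1j}|\ge|F(0)|/N$ for some $j$. Some node $i$ is at distance at least $r$ from $j$, and then $F(L)_{ij}=0$. Since $d(e_j)=1$,
\begin{equation}\label{local}
\|F(\hL)\|\ge|F(0)|/N .
\end{equation}

Take $\Omega$ and $Q$ from Theorem \ref{thm:calculus}. We may assume $\Omega\ne\emptyset$, since otherwise $T_\eps(L)=\infty$. Choose $\tau<\tau'<\tau_*$. Then $V_{\tau'}(0)\ge0$, and $V_{\tau'}\le\tau'Q$ on $\overline\Omega$. By \eqref{siciak}, there are $q$ and a polynomial $p$ of degree at most $q$ with
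\[
|p|\le e^{q\tau'Q}\text{ on }\overline\Omega,\qquad|p(0)|\ge e^{-\eps\tau'q/8}.
\]
Put $k=\lfloor(r-1)/q\rfloor$, $F=p^k$ and $T=\tau'kq$. For large $r$ we have $T\ge\tau r$. If $T_\eps(L)<T$, then \eqref{calculus} and \eqref{local} give $e^{\eps T/8}\le CN$. With $c=\eps\tau/16$, this is false for large $r$.
\end{proof}

\begin{remark}
Bounding distances in a graph by polynomials in its matrix is the method of Chung \cite{Chung}; see \cite{HJOV} for its use in minimum-time consensus. Step 2 adapts the resolvent estimate in the Kreiss matrix theorem \cite{TE}. The use of small perturbations to recover the product of the norms of successive blocks is in the spirit of Millionshchikov's rotation method \cite{Mil}. Here they make arbitrary products of entries available, and this is what allows Skoda's theorem to be iterated at a negligible exponential cost.
\end{remark}

\section{Laplacians with the shortest transient}\label{upper}
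All our upper bounds rest on one criterion.

\begin{lemma}\label{lem:criterion}
Let $B$ be a polynomial of degree $q\ge1$, and let $\Gamma$ be a cycle in $\cR$ with
\begin{equation}\label{criterion}
|B|>e^{q\tau\Lambda}\quad\text{on }\Gamma .
\end{equation}
Consider a family of Laplacians, each with an associated integer $h\ge1$. Suppose that $\Gamma$ winds once around each eigenvalue of $\hL$, and that, with a fixed $C$,
\begin{equation}\label{resolvent}
\|(z-\hL)^{-1}\|\le Ch\max\{1,|B(z)|^{-h/q}\},\qquad z\in\Gamma .
\end{equation}
Then there is $\eps>0$ such that $T_\eps(L)\le\tau h$ for all large $h$.
\end{lemma}
\begin{proof}
Since $\Lambda_{2^k}$ decreases to $\Lambda$ and $\Gamma$ is compact, there are $m$ and $\delta>0$ such that
\[
\tau(\Lambda_m+2\delta)\le\min\{0,\ q^{-1}\log|B|\}\quad\text{on }\Gamma .
\]
Take $\eps$ from Lemma \ref{lem:avg}(ii). For $t\ge\tau h$, the operator
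\[
\Phi_\Delta(t,0;\hL)=\frac1{2\pi i}\oint_\Gamma(z-\hL)^{-1}\otimes\Phi_\Delta(t,0;z)\,dz
\]
has norm at most $C'he^{-\delta\tau h}$, which tends to $0$.
\end{proof}

\begin{theorem}\label{thm:upper}
Assume (H1) and (H2), and let $\tau>\tau_*$. There is $\eps>0$ such that, for all sufficiently large $r$, the graph $G$ carries a real Laplacian with $T_\eps(L)\le\tau r$ in each of the following cases.
\begin{enumerate}
\item[(i)] $G$ is a band graph with fixed $b\ge2$, and $\cR$ meets the real axis; or $b=1$ and $N$ is odd.
\item[(ii)] $G$ is any connected graph, and $\Lambda(x+iy)\le\Lambda(x+iy')$ whenever $|y|\le|y'|$ and $x+iy'\in\cR$.
\item[(iii)] $G$ is any connected graph, $\Lambda$ is continuous, and the support of $\mu_*$ is contained in $\cR\cap(0,\infty)$. In this case $L$ can be taken with positive weights on a directed spanning tree.
\end{enumerate}
\end{theorem}
\begin{proof}
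We first treat (i) and (ii).

\emph{Step 1: the eigenvalues.} Let $K_1\subset K_2\subset\cdots\subset\cR$ be finite unions of closed rectangles, invariant under conjugation, whose interiors exhaust $\cR$. Put
\[
Q_k(\eta)=\sup_{\zeta\in\C}\bigl(\min\{\Lambda(\zeta),0\}-k|\eta-\zeta|\bigr).
\]
These continuous functions decrease to $\Lambda$ on $\cR$. Let $v_k=V_{K_k,\tau Q_k}$. For such sets and weights, $v_k$ is continuous and equals $\int\log|\eta-w|\,d\nu_k(w)+\mathrm{const}$, where $\nu_k$ is a probability measure on $K_k$. Moreover, $v_k=\tau Q_k$ on the support $S_k$ of $\nu_k$; see \cite[Chapter I]{ST}. The measure $\nu_k$ is invariant under conjugation.

The $v_k$ decrease and dominate $V_\tau$. Their limit is a competitor in \eqref{obstacle}, so it equals $V_\tau$. We can therefore fix $k$ with $v_k(0)<0$. Then $v_k-v_k(0)>\tau Q_k\ge\tau\Lambda$ on a neighborhood of $S_k$ in $\cR$. In this neighborhood choose a cycle $\Gamma$, disjoint from $S_k$, that winds once around $S_k$.

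Choose $w_1,\dots,w_{q/2}\in S_k$ whose empirical measure is close to $\nu_k$, and put
\[
B_j(\eta)=(1-\eta/w_j)(1-\eta/\bar w_j),\qquad B=B_1\cdots B_{q/2}.
\]
As the approximation improves, $q^{-1}\log|B|$ converges to $v_k-v_k(0)$ uniformly on $\Gamma$. So we may assume \eqref{criterion}. Extend the sequence $w_j$ periodically.

\emph{Step 2: the weights.} Take a rooted spanning tree of $G$ of depth $h$, and a real number $\omega\ne0$ that is not on $\Gamma$. We say that $i$ listens to $j$ with weight $a_{ij}$. The root listens to nobody.

Let $u$ be a node of depth $2j-1$. If $u$ has no children, it listens to its parent with weight $\omega$. Otherwise, single out one child $u'$. Then $u$ listens to its parent with weight $a=|w_j|^2/\omega$, and to $u'$ with weight $c=2\re w_j-a-\omega$. Every child of $u$ listens to $u$ with weight $\omega$.

Identify $\C^N/\C\ones$ with the vectors that vanish at the root. On these, $d$ and the sup norm differ by a factor of at most $2$. The matrix $\hL$ is block triangular. Each pair $(u,u')$ gives the diagonal block
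\[
\begin{bmatrix}a+c&-c\\-\omega&\omega\end{bmatrix},
\]
with eigenvalues $w_j$ and $\bar w_j$, and each unpaired node gives the eigenvalue $\omega$.

Now solve $(\hL-z)x=g$ for $z\in\Gamma$. If $u$ has depth $2j-1$ and parent $p$, and $v$ is any child of $u$, the equations for these nodes give
\[
x_v=\frac{x_p}{B_j(z)}+O(\|g\|_\infty),\qquad x_u=O(|x_p|+\|g\|_\infty).
\]
Iterating from the root proves \eqref{resolvent}. It remains to deal with the eigenvalue $\omega$.

\emph{Step 3: case (i).} If $b=1$ and $N$ is odd, choose a root within distance one of the center so that both arms have even length. No node other than the root is unpaired.

If $b\ge2$, put the root at the center. On each side, number the nodes $1,\dots,M$ away from the root, and write $M=s+2bl$ with $2\le s\le2b+1$. For even $s$, attach the path $1,\dots,s$ to the root. For odd $s$, attach the path $2,\dots,s$ to the root, and attach node $1$ to the root as a leaf. Then attach $s+1,\dots,s+b$ to $s$, and each later node $j$ to $j-b$.

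Apart from the root, the only unpaired nodes are the leaves just mentioned. They split off from $\hL$ as direct summands. If we take $\omega\in\cR\cap\R$, the solutions on these summands decay exponentially for small $\eps$, by Lemma \ref{lem:avg}(ii). For both $b=1$ and $b\ge2$ we have $h=r+O(1)$, and Lemma \ref{lem:criterion} applies to the rest of $\hL$. Starting from a slightly smaller $\tau$ absorbs the term $O(1)$.

\emph{Step 4: case (ii).} Use a shortest path tree from a center of $G$, so that $h=r$. It suffices to show that $S_k$ meets the real axis, because we can then take $\omega\in S_k$. Under (ii), the rectangles can be chosen symmetric about the real axis, and $Q_k(x+iy)$ is nondecreasing in $|y|$.

Suppose that $S_k$ misses the strip $|\im\eta|\le2t$, for some $t>0$. On the upper half-plane, consider
\[
W(\eta)=v_k(\eta+it)-v_k(\eta-it).
\]
It is continuous, it vanishes on the real axis and at infinity, and it is superharmonic where $\eta+it\notin S_k$. Where $\eta+it\in S_k$, we have $\eta-it\in K_k$, and so $W(\eta)\ge\tau Q_k(\eta+it)-\tau Q_k(\eta-it)\ge0$. By the minimum principle, $W\ge0$.

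On the other hand, for $0<y<t$ the symmetry of $\nu_k$ gives
\[
\int_\R W(x+iy)\,dx=\pi\int\bigl(|y+t-\im w|-|y-t-\im w|\bigr)d\nu_k(w)=0,
\]
and also $W(x+iy)=2ty/x^2+O(|x|^{-3})$ as $|x|\to\infty$. This is a contradiction.

\emph{Step 5: case (iii).} Let $V=V_{\tau_*}$, and let $S$ be the support of $\mu_*$. Near a point of $\cR$ where $V<\tau_*\Lambda$, Poisson modification shows that $V$ is harmonic. Hence $V=\tau_*\Lambda$ on $S$. A logarithmic potential that is continuous on its support is continuous everywhere \cite[Chapter II]{ST}. Since $V(0)=0$, we get $V-V(0)>\tau\Lambda$ near $S$.

As in Step 1, we find $B(\eta)=\prod_{j=1}^q(1-\eta/w_j)$ with $w_j\in S\subset(0,\infty)$, and a cycle around $S$, satisfying \eqref{criterion}. In a shortest path tree of depth $r$, let each node of depth $j$ listen to its parent with weight $w_j$, the weights being repeated periodically. Forward substitution gives \eqref{resolvent}, and Lemma \ref{lem:criterion} applies.
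\end{proof}

Since $T_\eps$ is nondecreasing in $\eps$, Theorems \ref{thm:lower} and \ref{thm:upper} combine as follows.

\begin{corollary}\label{cor:law}
In each case of Theorem \ref{thm:upper}, along any sequence of graphs with $r\to\infty$ and $\log N=o(r)$,
\[
\lim_{\eps\downarrow0}\ \liminf_{r\to\infty}\ \inf_L\frac{T_\eps(L)}r
=\lim_{\eps\downarrow0}\ \limsup_{r\to\infty}\ \inf_L\frac{T_\eps(L)}r=\tau_* ,
\]
where $L$ runs over the real Laplacians on $G$. In case (iii), the same holds with $L$ restricted to nonnegative weights. For bandwidth $b$, the shortest transient is thus $\tau_*N/(2b)$ to leading order.
\end{corollary}

\begin{remark}
The measures $\nu_k$ converge weakly to $\mu_\tau$, and $\mu_\tau$ converges to $\mu_*$ as $\tau\downarrow\tau_*$. So the numbers $w_j$ are a discretization of $\mu_*$, which depends only on the MSF, and the graph enters the optimal length only through its radius. The condition in (ii) holds for every convex MSF.
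\end{remark}

\begin{remark}
Since \eqref{criterion} is strict, in case (iii) all the weights can be moved independently by a small amount and made distinct. The Laplacian is then diagonalizable and obeys the same bound. By Theorem \ref{thm:lower}, however, removing the Jordan blocks cannot remove the linear growth of the transient. This is consistent with the experiments of \cite{DEP}, where the diagonalizable matrices of \cite{DEP1} also have long transients.
\end{remark}

\section{Laplacians with $\lambda_2=\ldots=\lambda_N$}\label{equal}
\begin{definition}
A \emph{leader--follower Laplacian} of depth $h$ is a matrix $L=\lambda(I-P)$, with $\lambda>0$ and $P$ stochastic, of the following form. The rows of $P$ indexed by a nonempty set of nodes, the core, all equal one probability vector supported on the core. Every other row has a single entry $1$, and these entries define a forest of depth $h$ rooted in the core.
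\end{definition}

Here $P^{h+1}$ has equal rows, so all the nonzero eigenvalues of $L$ equal $\lambda$. The largest Jordan block has size $h$ or $h+1$. The class contains the matrices $\lambda S_{k,N}(t)$ and $\lambda S^b_{k,N}$ of \cite{DEP}, and the equally weighted spanning trees of \cite{NM2006}. By the classification in \cite{DEP}, it contains every nonnegative tridiagonal Laplacian with spectrum $\{0,\lambda,\dots,\lambda\}$.

For $\lambda\in\cR\cap(0,\infty)$, define
\[
\tau_0(\lambda)=\inf\bigl\{\tau>0:\ \tau\Lambda(\eta)<\log|1-\eta/\lambda|\text{ on some cycle in }\cR\text{ winding once around }\lambda\bigr\}.
\]
We will use H\"ormander's estimate \cite[Theorem 4.4.2]{Hor}. On a bounded open set in $\C$, and for any subharmonic $\varphi$, the equation $\bar\partial u=g$ has a solution with $\int|u|^2e^{-\varphi}\le C\int|g|^2e^{-\varphi}$ whenever the right side is finite. The constant depends only on the set.

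\begin{theorem}\label{thm:equal}
Assume (H1) and (H2), and fix $\lambda\in\cR\cap(0,\infty)$. Let $L$ be a leader--follower Laplacian of depth $h$ with eigenvalue $\lambda$.
\begin{enumerate}
\item[(i)] If $\tau>\tau_0(\lambda)$, there is $\eps>0$ such that $T_\eps(L)\le\tau h$ for all large $h$.
\item[(ii)] If $0<\tau<\tau_0(\lambda)$ and $\eps>0$, then $T_\eps(L)\ge\tau(h-1)$ for all large $h$.
\end{enumerate}
\end{theorem}
\begin{proof}
(i) The operator $\widehat P$ induced by $P$ has norm at most $1$, and $\widehat P^{h+1}=0$. The Neumann series gives \eqref{resolvent} with $B(\eta)=1-\eta/\lambda$, and Lemma \ref{lem:criterion} applies.

(ii) Put $k=h-1$ and suppose that $T_\eps(L)<\tau k$. Take $\Omega$ and $Q$ from Theorem \ref{thm:calculus}, so that $\lambda\in\Omega$. If $F(\eta)=\sum_jc_j(1-\eta/\lambda)^j$ near $\lambda$, then $F(\hL)=\sum_jc_j\widehat P^j$. Apply this operator to the coordinate vector of the first follower on a longest branch. The result is $c_k$ at the end of that branch and $0$ on the core. Hence
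\begin{equation}\label{coef}
\|F(\hL)\|\ge|c_k| .
\end{equation}
We construct an $F$ for which this contradicts \eqref{calculus}.

Put $\delta=\eps\tau/16$ and $\psi=\tau Q-\log|1-\eta/\lambda|$. Let $\mathcal O$ be the component of $\{\eta\in\cR:\psi>-\delta\}$ that contains $\lambda$. If $\mathcal O$ had compact closure in $\cR$, then $\psi=-\delta$ on its boundary. A cycle closely surrounding $\overline{\mathcal O}$ would then show that $\tau_0(\lambda)\le\tau$. So $\mathcal O$ leaves every compact subset of $\cR$.

Choose an open set $\Omega'\supset\overline\Omega$ with compact closure in $\cR$, and a simple polygonal arc $\sigma\subset\mathcal O$ from $\lambda$ to a point $\zeta\notin\overline{\Omega'}$. Let $l$ be a branch of $\log\frac{\eta-\lambda}{\eta-\zeta}$ on $\C\setminus\sigma$. Let $\chi$ be a smooth function with compact support in $\mathcal O$, equal to $1$ near $\sigma$. None of these choices depends on $k$.

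On $\Omega'\setminus\{\lambda\}$ the function $\psi$ is subharmonic. There we solve $\bar\partial u=l\,\bar\partial\chi$ with the weight $2k\psi$, and put $g=\chi l-u$. Since $\psi>-\delta$ on the support of $\chi$,
\begin{equation}\label{L2}
\int_{\Omega'}\bigl(|u|^2+|g|^2\bigr)e^{-2k\psi}\le Ce^{2\delta k}.
\end{equation}
The function $g$ is holomorphic off $\sigma$, and near $\sigma\setminus\{\lambda\}$ it equals $l-u$ with $u$ holomorphic. So $g'$ extends holomorphically to $\Omega'\setminus\{\lambda\}$, with residue $1$ at $\lambda$. By \eqref{L2}, $u$ has at most a pole of order $k$ at $\lambda$. Therefore
\[
F=(1-\eta/\lambda)^{k+1}g'
\]
is holomorphic on $\Omega'$, and $|c_k|=1/\lambda$.

Fix a small closed disc about $\lambda$, contained in $\Omega$, on which $\tau Q$ varies by less than $\delta$. About each point of $\Omega$ outside its interior, take a disc in $\Omega'\setminus\{\lambda\}$ of fixed small radius. We can arrange that $\psi$ varies by less than $\delta$ on it, and that it either misses $\sigma$ or lies in $\{\chi=1\}$. Cauchy's estimate, applied to $g$ in the first case and to $u$ in the second, together with \eqref{L2}, gives $|g'|\le Ce^{k(\psi+2\delta)}$ at the center. Using the maximum principle in the disc about $\lambda$, we obtain
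\[
|F|\le Ce^{k(\tau Q+3\delta)}\quad\text{on }\Omega .
\]
Now \eqref{calculus} with $T=\tau k$ and \eqref{coef} give $1/\lambda\le Ce^{-\delta k}$, which is false for large $k$.
\end{proof}

\begin{remark}
Dieci, Elia and Pugliese \cite{DEP} observed numerically that the transient is proportional to the size of the largest Jordan block. Theorem \ref{thm:equal} proves this for $T_\eps$ as $\eps\downarrow0$, and identifies the constant. The number $1/\tau_0(\lambda)$ plays the role of the speed of the trailing edge of a disturbance, as in the velocity-dependent Lyapunov exponents of Deissler and Kaneko \cite{DK}.
\end{remark}

We can now compare equal eigenvalues with the optimum.

\begin{theorem}\label{thm:conflict}
Assume (H1) and (H2), that $\Lambda$ is continuous, and that $\Lambda(0)>0$. Then $\inf_\lambda\tau_0(\lambda)>\tau_*$, unless there is $\lambda>0$ with
\begin{equation}\label{moments}
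\int(w-\lambda)^j\,d\mu_*(w)=0\qquad\text{for all }j\ge1 .
\end{equation}
In particular, the inequality is strict whenever $\mu_*$ is supported on the real axis.
\end{theorem}
\begin{proof}
Theorems \ref{thm:lower} and \ref{thm:equal}(i), applied to a path with a central leader, give $\tau_0(\lambda)\ge\tau_*$. Suppose that the infimum equals $\tau_*$. Then there are $\tau_j\to\tau_*$, $\lambda_j\to\lambda\in\overline\cR$, and cycles $\Gamma_j\subset\cR$ around $\lambda_j$, on which
\[
V_{\tau_j}\le\tau_j\Lambda<\log|1-\eta/\lambda_j| .
\]
Here $\lambda>0$, because $0\notin\overline\cR$. On the unbounded component of $\C\setminus\Gamma_j$, the function $V_{\tau_j}-\log|1-\eta/\lambda_j|$ is subharmonic and bounded above, hence nonpositive. Passing to the limit, $V_{\tau_*}\le\log|1-\eta/\lambda|$ on the unbounded component $\mathcal U$ of $\C\setminus\overline\cR$.

By the maximum principle, $\{\Lambda>0\}$ has no bounded component, so $0\in\mathcal U$. Both sides of the last inequality vanish at $0$, and both are harmonic on $\mathcal U$. So they agree on $\mathcal U$, and expanding at infinity gives \eqref{moments}.

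If $\mu_*$ is supported on the real axis, then \eqref{moments} with $j=2$ makes it a point mass. This is impossible, since $V_{\tau_*}$ is bounded below.
\end{proof}

\section{An explicit example}\label{example}
Consider a three-stage feedback loop at an unstable equilibrium:
\[
A=\begin{bmatrix}-1&0&8\\1&-1&0\\0&1&-1\end{bmatrix},\qquad
E=\begin{bmatrix}0&0&1\\0&0&0\\0&0&0\end{bmatrix}.
\]
The eigenvalues $s$ of $A-\eta E$ satisfy $(s+1)^3=8-\eta$. So, with the principal cube root,
\[
\Lambda(\eta)=-1+\re(8-\eta)^{1/3}.
\]
We have $\Lambda(0)=1$, $\cR\subset\{|\eta-8|<8\}$ and $\cR\cap\R=(7,16)$.

We solve \eqref{obstacle} by superposing Green functions, as in \cite{BR}. Let $g_u$ be the Green function of the complement of $[8,8+u^3]$ with pole at infinity, extended by $0$ to the segment. For $x>0$, we have $g_u(8-x)=2\operatorname{arsinh}\sqrt{x/u^3}$.

The function $\int_0^\infty g_u\,du$ is continuous, harmonic off $[8,\infty)$, invariant under conjugation, and homogeneous of degree $1/3$ in $8-\eta$. Hence it equals $\kappa\re(8-\eta)^{1/3}$, where
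\[
\kappa=\int_0^\infty2\operatorname{arsinh}(u^{-3/2})\,du=3\int_0^\infty\frac{du}{\sqrt{1+u^3}}=8.413\ldots
\]
For $\tau>\kappa/2$ it follows that
\[
V_\tau=-\tau+\frac\tau\kappa\int_0^{\kappa/\tau}g_u\,du .
\]
Indeed, the right side belongs to $\cL$ and is at most $\tau\Lambda$, with equality on the segment $[8,8+(\kappa/\tau)^3]\subset\cR$. It is harmonic off this segment and grows like $\log|\eta|$, so it dominates every competitor.

Let $u_*$ solve
\[
\int_0^{u_*}2\operatorname{arsinh}\bigl((2/u)^{3/2}\bigr)du=\kappa .
\]
Since $\operatorname{arsinh}x>\log2x$, the integral over $[0,2]$ exceeds $6+4\log2>\kappa$. Thus $u_*<2$, and
\[
\tau_*=\kappa/u_*\approx4.93,\qquad\operatorname{supp}\mu_*=[8,\,8+u_*^3]\approx[8,\,12.96].
\]

Theorem \ref{thm:upper}(iii) applies. In the sense of Corollary \ref{cor:law}, the shortest transient on a chain is about $4.93\,N/2$. It is achieved by a nonnegative tridiagonal Laplacian whose eigenvalues are spread over more than half of the stability interval. By Theorems \ref{thm:equal} and \ref{thm:conflict}, for every fixed $\lambda\in(7,16)$ the nonnegative tridiagonal Laplacians with spectrum $\{0,\lambda,\dots,\lambda\}$ are asymptotically slower, by a factor bounded away from $1$.

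\section{Conclusions}
Under (H1) and (H2), and on graphs with $\log N=o(r)$, the robust transient of the linearized network cannot be asymptotically shorter than $\tau_*r$. In the cases of Theorem \ref{thm:upper} this is the exact optimum as $\eps\downarrow0$, and the measure $\mu_*$ says where to put the eigenvalues. The three design criteria of \cite{DEP} cannot in general be met together, since the least spread may exclude the shortest transient.

Several questions are not settled here. Our upper bounds also hold for $\eps=0$, but the lower bounds need $\eps>0$. Outside case (iii), we have not determined the optimum over nonnegative weights, for which $\tau_*$ is a lower bound. Finally, we have minimized the duration of the linear transient and not its amplitude, which can be very large in directed chains \cite{HMHS}. The duration for the nonlinear network, started at a fixed distance from synchrony, remains open.

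\begin{thebibliography}{99}
\bibitem{BR} V. S. Buyarov and E. A. Rakhmanov, ``Families of equilibrium measures in an external field on the real axis,'' \emph{Sb. Math.}, vol. 190, 1999.
\bibitem{CV} C. E. Cantos and J. J. P. Veerman, ``Transients in the synchronization of oscillator arrays,'' arXiv:1308.4919.
\bibitem{Chung} F. R. K. Chung, ``Diameters and eigenvalues,'' \emph{J. Amer. Math. Soc.}, vol. 2, pp. 187--196, 1989.
\bibitem{CS} W. Craig and B. Simon, ``Subharmonicity of the Lyaponov index,'' \emph{Duke Math. J.}, vol. 50, pp. 551--560, 1983.
\bibitem{DK} R. J. Deissler and K. Kaneko, ``Velocity-dependent Lyapunov exponents as a measure of chaos for open-flow systems,'' \emph{Phys. Lett. A}, vol. 119, pp. 397--402, 1987.
\bibitem{DEP1} L. Dieci, C. Elia, and A. Pugliese, ``On an inverse tridiagonal eigenvalue problem and its application to synchronization of network motion,'' arXiv:2408.01066.
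\bibitem{DEP} L. Dieci, C. Elia, and A. Pugliese, ``On the optimal Laplacian Jordan structure for synchronizability,'' arXiv:2608.07286.
\bibitem{FB} J. Fish and E. M. Bollt, ``Non-normality, optimality and synchronization,'' arXiv:2202.00156.
\bibitem{FS} J. Fish and J. Sun, ``Construction, sensitivity index, and synchronization speed of optimal networks,'' arXiv:1711.11054.
\bibitem{HJOV} J. M. Hendrickx, R. M. Jungers, A. Olshevsky, and G. Vankeerberghen, ``Graph diameter, eigenvalues, and minimum-time consensus,'' \emph{Automatica}, vol. 50, 2014.
\bibitem{HMHS} I. Herman, D. Martinec, Z. Hur\'ak, and M. \v{S}ebek, ``Nonzero bound on Fiedler eigenvalue causes exponential growth of H-infinity norm of vehicular platoon,'' \emph{IEEE Trans. Autom. Control}, vol. 60, 2015.
\bibitem{Hor} L. H\"ormander, \emph{An Introduction to Complex Analysis in Several Variables}, 3rd ed. North-Holland, 1990.
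\bibitem{Mil} V. M. Millionshchikov, ``A proof of the attainability of the central exponents of linear systems,'' \emph{Siberian Math. J.}, vol. 10, 1969.
\bibitem{MCGA} R. Muolo, T. Carletti, J. P. Gleeson, and M. Asllani, ``Synchronization dynamics in non-normal networks: the trade-off for optimality,'' arXiv:2012.02145.
\bibitem{NM2006} T. Nishikawa and A. E. Motter, ``Maximum performance at minimum cost in network synchronization,'' \emph{Physica D}, vol. 224, pp. 77--89, 2006.
\bibitem{NM2010} T. Nishikawa and A. E. Motter, ``Network synchronization landscape reveals compensatory structures, quantization, and the positive effect of negative interactions,'' \emph{Proc. Natl. Acad. Sci. USA}, vol. 107, pp. 10342--10347, 2010.
\bibitem{PC} L. M. Pecora and T. L. Carroll, ``Master stability functions for synchronized coupled systems,'' \emph{Phys. Rev. Lett.}, vol. 80, pp. 2109--2112, 1998.
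\bibitem{ST} E. B. Saff and V. Totik, \emph{Logarithmic Potentials with External Fields}, with Appendix B by T. Bloom. Springer, 1997.
\bibitem{Siciak} J. Siciak, ``Extremal plurisubharmonic functions in $\C^N$,'' \emph{Ann. Polon. Math.}, vol. 39, pp. 175--211, 1981.
\bibitem{Skoda} H. Skoda, ``Application des techniques $L^2$ \`a la th\'eorie des id\'eaux d'une alg\`ebre de fonctions holomorphes avec poids,'' \emph{Ann. Sci. \'Ecole Norm. Sup. (4)}, vol. 5, pp. 545--579, 1972.
\bibitem{TE} L. N. Trefethen and M. Embree, \emph{Spectra and Pseudospectra}. Princeton University Press, 2005.
\end{thebibliography}

\end{document}
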